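# Mathematical Theory of the Best Prior for a Wrong Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian predictive distribution is a mixture, so it may fit an unknown information source better than every member of the model does. We ask how large this gain can be made by the choice of the prior, and whether the free energy and the generalization loss call for the same prior. The source is fixed and i.i.d. All priors are admitted, including those which depend on the source and on the sample size $n$.

We obtain three results. First, for any continuous model on a compact parameter set whose log likelihood has an integrable envelope, the minimum average free energy is at most $n$ times the minimum average cross validation loss. Second, let the model be analytic, regular or singular, with relatively finite variance. Then the minimum average free energy is $nL_0-\Gamma_F+o(1)$ and the minimum average generalization loss is $L_0-\Gamma_G/n+o(1/n)$, where $L_0$ is the loss of the best parameter. The two gains satisfy
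$$\Gamma_F/4\le\Gamma_G\le\Gamma_F,$$
and neither constant can be improved. Third, under the same assumptions, priors which minimize the average free energy up to $o(1)$ obtain none of the predictive gain: their average generalization loss is $L_0+o(1/n)$.

## 1 Introduction

When a model is known to be wrong, a prior is one more candidate to be evaluated against the source of the data. Watanabe [19] studied two measures for this purpose, the free energy and the generalization loss, and emphasized that their optimizations are incompatible. For a regular model and a smooth family of priors, the two measures select different hyperparameters even as $n\to\infty$ [18, 19]. In that setting the generalization loss is $L_0+d/(2n)$ to first order, and the hyperparameter acts only on the term of order $1/n^2$.

Such a comparison depends on the family which was prepared. It leaves open whether the conflict is caused by a narrow family or belongs to the two measures themselves. In this paper we keep the model and the source, remove every restriction on the prior, and ask the following question. *How far can the best prior repair a wrong model under each measure, and how are the two repairs related?*

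One half of this problem has a history. The prior which minimizes the average free energy gives the reverse information projection [12], which is used to construct e-values [8]. For exponential families it has been described by a point mass or a normal prior, according to the order of two covariance matrices [9, 10]. On the predictive side, it is known that a mixture can outperform the best parameter of a wrong model [7], and that a large marginal likelihood need not mean good generalization [13]. We do not know of earlier work which determines the minimum of the generalization loss over all priors in this setting, or which compares the two minima.

We show three mathematical properties.

First, the two minima satisfy an inequality at every sample size, with no analyticity assumption. A predictive gain of any prior is turned into a gain of free energy by using its average posterior as a new prior.

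Second, for analytic models with relatively finite variance, both gains converge to constants which are determined by the tangent cone of the model. Whatever the singularity and the dimension, the predictive gain lies between one quarter of the gain of free energy and the whole of it. Both bounds are sharp. The upper one can be approached only by singular models, since the ratio is at most one half in regular models with an interior optimum.

Third, although the free energy tells the size of the possible predictive gain within a factor of four, its minimizer realizes none of it. Hence, for these models, a sequence of priors can be asymptotically best for both measures only when neither measure can be improved at all.

Section 2 gives the framework and defines the two constants. Section 3 proves the finite sample inequality, and Section 4 derives the asymptotic minima. In Section 5 the two optimizations are compared. Section 6 solves the regular case and proves sharpness. Sections 7 and 8 contain discussion and conclusion.

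## 2 Mathematical framework for the choice of a prior

Let $X,X_1,X_2,\dots$ be independent with density $q(x)$, and let $\mathbb E$ denote their expectation. Throughout the paper, the model $p(x|\theta)>0$ is continuous in $\theta$ on a compact set $\Theta\subset\mathbb R^d$, and $\mathbb E\sup_\theta|\log p(X|\theta)|<\infty$. A prior $\pi$ is any Borel probability measure on $\Theta$. The posterior average is denoted by $\langle\ \rangle$, and the predictive density is $p(x|X^n)=\langle p(x|\theta)\rangle$.

The free energy, the generalization loss and the leave-one-out cross validation loss are
$$F_n(\pi)=-\log\int\prod_{i=1}^np(X_i|\theta)\,d\pi(\theta),\qquad G_n(\pi)=-\int q(x)\log p(x|X^n)\,dx,$$
$$C_n(\pi)=-\frac1n\sum_{i=1}^n\log p(X_i|X^n\setminus X_i).$$
They satisfy $\mathbb E[C_n]=\mathbb E[G_{n-1}]$. Let $\theta_0$ minimize $L(\theta)=-\mathbb E\log p(X|\theta)$, and put
$$L_0=L(\theta_0),\qquad f(x,\theta)=\log\frac{p(x|\theta_0)}{p(x|\theta)},\qquad K(\theta)=\mathbb Ef(X,\theta).$$
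We measure a prior by its two gains over the best parameter,
$$\Phi_n(\pi)=nL_0-\mathbb E[F_n(\pi)],\qquad \Psi_n(\pi)=n\bigl(L_0-\mathbb E[C_n(\pi)]\bigr).$$
Both vanish for the point mass at $\theta_0$.

Write $f_i=f(X_i,\theta)$. The posterior without $X_i$ is the full posterior reweighted by $e^{f_i}$. Hence the Kullback–Leibler divergence of the full posterior from it is
$$D_i=\log\langle e^{f_i}\rangle-\langle f_i\rangle\ge0 .$$
Since $\langle e^{f_i}\rangle=p(X_i|\theta_0)/p(X_i|X^n\setminus X_i)$, we have
$$\Phi_n(\pi)=\mathbb E\log\int e^{-\sum_if_i}\,d\pi,\qquad \Psi_n(\pi)=-\mathbb E\sum_{i=1}^n\bigl(\langle f_i\rangle+D_i\bigr).\tag{1}$$

**Note.** For fixed $n$, both gains are weakly continuous in $\pi$ by dominated convergence. If $\Theta$ is the closure of its interior, their suprema are therefore unchanged when only smooth positive densities are allowed.

From Section 4 on, we use the following conditions of singular learning theory.

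**Assumption A.** The set $\Theta$ is the closure of its interior and is defined by finitely many analytic inequalities. The map $\theta\mapsto f(\cdot,\theta)$ is an $L^6(q)$-valued analytic function on a neighborhood of $\Theta$, and $K$ does not vanish identically on any open set. The variance is relatively finite, that is, $\mathbb Ef(X,\theta)^2\le c_0K(\theta)$ on $\Theta$ for some constant $c_0$.

Under Assumption A, resolution of singularities gives Watanabe's standard form [15, 17]; see also [16, Lemmas 4 and 5] and [20, Section 4.2]. There are a finite disjoint union $\mathcal U$ of closed cubes and a continuous surjection $g:\mathcal U\to\Theta$ with the following properties. Here $k(u)=K(g(u))^{1/2}$, $\mathcal U_0=\{k=0\}$, and $\|\ \|$ is the supremum norm.

- **(S1)** $f(x,g(u))=k(u)a(x,u)$, where $a$ is continuous in $u$ and $\mathbb Ea(X,u)=k(u)$. The envelope $A(x)=\|a(x,\cdot)\|$ belongs to $L^6(q)$.
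- **(S2)** The process $\xi_n(u)=n^{-1/2}\sum_i\{k(u)-a(X_i,u)\}$ converges in law in $C(\mathcal U)$ to a centered Gaussian process $\xi$ with the same covariance, and $\sup_n\mathbb E\|\xi_n\|^6<\infty$.
- **(S3)** Every point of $\mathcal U_0$ is the end of a continuous path on which $k>0$ elsewhere.

These are the only consequences of analyticity that we use. On $\mathcal U_0$ the covariance of $\xi$ is $c(u,v)=\mathbb E[a(X,u)a(X,v)]$. Every prior on $\Theta$ can be lifted by a measurable section of $g$, so we regard priors as measures on $\mathcal U$. With $r=\sqrt n\,k(u)$,
$$-\sum_if_i=r\xi_n(u)-r^2.\tag{2}$$

**Definition of the two constants.** A *local prior* is a probability measure $\omega$ on $\mathcal U_0\times[0,\infty)$. Its posterior average $\langle\ \rangle$ is taken with the weight $e^{r\xi(u)-r^2}d\omega(u,r)$. We define
$$\Phi(\omega)=\mathbb E\log\int e^{r\xi(u)-r^2}d\omega,\qquad \Psi(\omega)=\mathbb E\Bigl\langle\tfrac12r\xi(u)-r^2\Bigr\rangle,$$
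$$\Gamma_F=\sup_\omega\Phi(\omega),\qquad\Gamma_G=\sup_\omega\Psi(\omega).$$
Both constants are nonnegative and at most $\mathbb E\|\xi\|^2/4$. We also define the *dispersion index*
$$\rho^*=\limsup_{K(\theta)\to+0}\frac{\mathbb Ef(X,\theta)^2}{2K(\theta)}=\frac12\max_{u\in\mathcal U_0}c(u,u).$$

**Geometric understanding.** By (S1), (S3) and compactness, the pairs $(ra(\cdot,u),r^2)$ with $u\in\mathcal U_0$ are exactly the limits in $L^2(q)\times\mathbb R$ of sequences $(\sqrt nf(\cdot,\theta_n),nK(\theta_n))$. They form the tangent cone of the model as seen from the source. The values $\Phi(\omega)$ and $\Psi(\omega)$ depend only on the image of $\omega$ in this cone. Hence $\Gamma_F$ and $\Gamma_G$ do not depend on the resolution.

## 3 Free energy and cross validation for a finite sample

Assumption A is not needed in this section.

**Theorem 1.** *Let $n\ge1$, let $\pi$ be any prior, and let $\bar\pi=\mathbb E[\pi(\,\cdot\,|X^n)]$ be its average posterior. Then*
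$$\mathbb E[F_n(\bar\pi)]\le n\,\mathbb E[C_n(\pi)]=n\,\mathbb E[G_{n-1}(\pi)].$$
*In particular, $\sup_\pi\Psi_n(\pi)\le\sup_\pi\Phi_n(\pi)$.*

**Proof.** Draw $\theta$ from the posterior $\pi(\cdot|X^n)$, so that its marginal law is $\bar\pi$. The Gibbs variational inequality gives
$$\log\int e^{-\sum_if_i}d\bar\pi\ \ge\ -\sum_i\langle f_i\rangle-\mathrm{KL}\bigl(\pi(\cdot|X^n)\,\|\,\bar\pi\bigr).$$
The expectation of the last divergence is the mutual information $I(\theta;X^n)$. By the chain rule and the independence of the sample,
$$I(\theta;X^n)=\sum_iI(\theta;X_i\,|\,X^{i-1})\le\sum_iI(\theta,X_{i+1},\dots,X_n;X_i\,|\,X^{i-1})=\sum_iI(\theta;X_i\,|\,X^n\setminus X_i).$$
The $i$-th term on the right is the minimum of $\mathbb E\,\mathrm{KL}(\pi(\cdot|X^n)\|\sigma)$ over all distributions $\sigma$ which depend only on $X^n\setminus X_i$. Taking the leave-one-out posterior as $\sigma$ bounds this term by $\mathbb E[D_i]$. By (1), $\Phi_n(\bar\pi)\ge\Psi_n(\pi)$, which is the assertion. ∎

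**Remark.** The bound on mutual information by leave-one-out divergences is known from the study of algorithmic stability [6, 14], and the average posterior is a familiar prior in PAC-Bayesian theory [3]. Theorem 1 follows from these because, for the Bayes posterior, the same divergences are exactly the penalty in cross validation.

## 4 Asymptotic behavior of the best priors

**Theorem 2.** *Under Assumption A,*
$$\inf_\pi\mathbb E[F_n(\pi)]=nL_0-\Gamma_F+o(1),\qquad \inf_\pi\mathbb E[G_n(\pi)]=L_0-\frac{\Gamma_G}n+o\Bigl(\frac1n\Bigr).$$

Equivalently, $\sup\Phi_n\to\Gamma_F$ and $\sup\Psi_n\to\Gamma_G$. The usual expansions for a fixed prior cannot be applied here. In particular, a prior with a small generalization loss may give arbitrarily little mass to the neighborhood of $\theta_0$. We first treat priors which live on the scale $nK=O(1)$, and then reduce the general case to them. The letter $C$ denotes constants independent of $n$.

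### 4.1 Priors on the local scale

For $\zeta\in C(\mathcal U)$ and a probability measure $\omega$ on $\mathcal U\times[0,\infty)$, let $Z=\int e^{r\zeta(u)-r^2}d\omega$, and let $\langle\ \rangle$ be the corresponding normalized average. Put
$$V=\langle r^2c(u,u)\rangle-\langle rr'c(u,u')\rangle,$$
where $(u',r')$ is an independent copy of $(u,r)$, and $c(u,v)=\mathbb E[a(X,u)a(X,v)]$ on all of $\mathcal U$.

**Lemma 1.** *If $\omega(r\le r_0)\ge1/2$, then*
$$|\log Z|\le C(1+\|\zeta\|)^2,\qquad\langle r^j\rangle\le C(1+\|\zeta\|)^j\quad(j=1,2,3),$$
*where $C$ depends only on $r_0$. The quantities $Z$, $\langle r^2\rangle$, $\langle r\zeta(u)\rangle$ and $V$ are jointly continuous in $\zeta$ and $\omega$, for the uniform and the weak topology respectively.*

**Proof.** Put $R=4(\|\zeta\|+r_0+1)$. Then $\frac12e^{-R^2/16}\le Z\le e^{\|\zeta\|^2/4}$. For $r\ge R$ we have $e^{r\zeta-r^2}/Z\le2e^{-r^2/2}$, which gives the moment bounds. The functions $r^je^{r\zeta(u)-r^2}$ are bounded and continuous in $(u,r)$, and they depend continuously on $\zeta$ in the supremum norm. This gives the continuity. ∎

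A weakly convergent sequence of measures satisfies the hypothesis with a single $r_0$. Hence $\Phi$ and $\Psi$ are weakly continuous, and finitely supported local priors suffice in the definitions of $\Gamma_F$ and $\Gamma_G$. For a finitely supported local prior and $\zeta=\xi$, Gaussian integration by parts gives
$$\mathbb E\langle r\xi(u)\rangle=\mathbb E[V].\tag{3}$$
By continuity, (3) holds for every local prior.

For a prior $\pi_n$, let $\omega_n$ denote its image under $u\mapsto(u,\sqrt n\,k(u))$.

**Lemma 2.** *If $\omega_n$ converges weakly to a probability measure $\omega$ on $\mathcal U\times[0,\infty)$, then $\omega$ is a local prior, $\Phi_n(\pi_n)\to\Phi(\omega)$, and $\Psi_n(\pi_n)\to\Psi(\omega)$. The same holds along subsequences.*

**Proof.** Since $k(u)=r/\sqrt n$ on the support of $\omega_n$, the limit is carried by $\mathcal U_0\times[0,\infty)$. By (2), the posterior is the average of Lemma 1 with $(\zeta,\omega)=(\xi_n,\omega_n)$. Lemma 1 and (S2) give convergence in law together with uniform integrability. Hence
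$$\Phi_n(\pi_n)\to\Phi(\omega),\qquad-\mathbb E\sum_i\langle f_i\rangle\to\mathbb E\langle r\xi(u)-r^2\rangle .$$

It remains to treat $\sum_iD_i$. Expand $\alpha\mapsto\log\langle e^{\alpha f_i}\rangle$ to second order on $[0,1]$. Reweighting by $e^{\alpha f_i}$ replaces $\xi_n$ by $\xi_n+\alpha a(X_i,\cdot)/\sqrt n$. Lemma 1 therefore bounds the third derivative, and
$$\Bigl|D_i-\tfrac12\bigl(\langle f_i^2\rangle-\langle f_i\rangle^2\bigr)\Bigr|\le Cn^{-3/2}A(X_i)^3\bigl(1+\|\xi_n\|+A(X_i)\bigr)^3 .$$
The sum of these errors has expectation $O(n^{-1/2})$.

The sum of the variances of the $f_i$ is $V$ with $c$ replaced by
$$c_n(u,v)=\frac1n\sum_ia(X_i,u)a(X_i,v).$$
By the law of large numbers in $C(\mathcal U\times\mathcal U)$ and (S1), $\|c_n-c\|\to0$ in $L^2$. The replacement changes $V$ by at most $2\|c_n-c\|\langle r^2\rangle$, which tends to zero in $L^1$. Thus $\mathbb E\sum_iD_i\to\frac12\mathbb E[V]$. Equations (1) and (3) complete the proof. ∎

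### 4.2 Arbitrary priors

**Lemma 3.** *There is a constant $C$ with the following property. For every $n$, every integer $\ell>C$, and every prior with $\Psi_n(\pi)\ge0$, there is a prior $\pi'$ carried by $\{nK\le2^\ell\}$ such that*
$$\Psi_n(\pi)\le\Psi_n(\pi')+C\ell^{-1/4}+C2^\ell n^{-1/2}.$$

**Proof.** By (1) and (2),
$$\Psi_n(\pi)=\mathbb E\langle r\xi_n\rangle-\mathbb E\langle r^2\rangle-\mathbb E\sum_iD_i.\tag{4}$$
Since $\Psi_n\ge0$ and $D_i\ge0$, the Cauchy–Schwarz inequality gives $\mathbb E\langle r^2\rangle\le\mathbb E\|\xi_n\|^2\le C$.

We have $\sum_{j=1}^\ell2^j1\{r^2>2^j\}\le2r^2$. Hence there is $M\in\{2,4,\dots,2^\ell\}$ such that the posterior mass $\delta=\langle1\{r^2>M\}\rangle$ satisfies
$$M\,\mathbb E[\delta]\le C/\ell.$$
For $\ell>C$ this implies $\pi(r^2\le M)>0$. Let $\pi'$ be $\pi$ conditioned on $\{r^2\le M\}$, and mark its quantities by a prime. Its full and leave-one-out posteriors are those of $\pi$ conditioned on the same set. We compare the three terms of (4).

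First, since $\delta\sqrt M\le\langle r1\{r^2>M\}\rangle$,
$$\langle r\xi_n\rangle-\langle r\xi_n\rangle'=\langle r\xi_n1\{r^2>M\}\rangle-\delta\langle r\xi_n\rangle'\le2\|\xi_n\|\,\langle r^2\rangle^{1/2}\delta^{1/2}.$$
By Hölder's inequality, the expectation of the right side is at most $C(\mathbb E\delta)^{1/4}\le C\ell^{-1/4}$.

Second, $\langle r^2\rangle\ge\langle r^2\rangle'$, because the removed part has the larger values of $r$.

Third, the chain rule for the divergence gives $D_i\ge(1-\delta)D_i'$. On the conditioning set, $|f_i|\le\sqrt{M/n}\,A(X_i)$, so Hoeffding's lemma gives $D_i'\le MA(X_i)^2/(2n)$. Therefore
$$\mathbb E\sum_i(D_i'-D_i)\le\frac M2\,\mathbb E\Bigl[\delta\cdot\frac1n\sum_iA(X_i)^2\Bigr]\le CM\bigl(\mathbb E[\delta]+n^{-1/2}\bigr).$$
Adding the three comparisons proves the lemma. ∎

**Proof of Theorem 2.** Let $\omega$ be a finitely supported local prior. For each atom $(u,r)$, property (S3) gives points $u_n\to u$ with $\sqrt n\,k(u_n)=r$ for large $n$. Hence there are priors with $\omega_n\to\omega$. By Lemma 2,
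$$\liminf_n\sup_\pi\Phi_n\ge\Gamma_F,\qquad\liminf_n\sup_\pi\Psi_n\ge\Gamma_G.$$

For the upper bound on $\Psi_n$, consider priors carried by $\{nK\le2^\ell\}$. Their images $\omega_n$ lie in a weakly compact set, so Lemma 2 shows that the upper limit of their gains is at most $\Gamma_G$. By Lemma 3, $\limsup_n\sup_\pi\Psi_n\le\Gamma_G+C\ell^{-1/4}$ for every large $\ell$.

For the upper bound on $\Phi_n$, let $\pi_n$ be arbitrary. Take a subsequence along which $\omega_n$ converges on the compact space $\mathcal U\times[0,\infty]$. Let $\delta$ be the limiting mass at $r=\infty$, and write the rest as $(1-\delta)\omega$ with a local prior $\omega$.

The function $e^{r\zeta-r^2}$ extends continuously by zero to $r=\infty$. Hence $Z_n=\int e^{r\xi_n-r^2}d\omega_n$ converges in law to $(1-\delta)Z$, where $Z=\int e^{r\xi-r^2}d\omega$. For $\varepsilon>0$, the variables $\log(Z_n+\varepsilon)$ are uniformly integrable. Letting first $n\to\infty$ and then $\varepsilon\downarrow0$ gives, along the subsequence,
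$$\limsup\Phi_n(\pi_n)\le\log(1-\delta)+\Phi(\omega)\le\Gamma_F.\tag{5}$$
Finally, $\mathbb E[G_n]=\mathbb E[C_{n+1}]$ converts the limit of $\sup\Psi_n$ into the stated formula. ∎

## 5 Comparison of the two optimizations

### 5.1 A universal inequality

**Theorem 3.** *Under Assumption A,*
$$\frac14\,\Gamma_F\le\Gamma_G\le\Gamma_F .$$
*Over the class of models and sources satisfying Assumption A, neither $1/4$ nor $1$ can be improved.*

The upper bound follows from Theorems 1 and 2. Sharpness is shown in Section 6.

For the lower bound we must turn a gain of free energy into a predictive gain. We will shrink the average posterior by one half, and then find a prior which has the shrunken measure as its own average posterior. The estimate rests on the following Gaussian inequality. It is a consequence of a convexity property due to Chen [4], and we include the short proof.

**Lemma 4.** *Let $y$ be a standard normal vector in $\mathbb R^m$, and let $H$ be concave and Lipschitz. Then*
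$$\log\mathbb E\,e^{H(y)}\le\frac{\mathbb E[H(y)e^{H(y)/2}]}{\mathbb E[e^{H(y)/2}]}.$$

**Proof.** For $s>0$ put $Y(s)=s^{-1}\log\mathbb Ee^{sH(y)}$. The formula of Boué–Dupuis and Borell [1, 2] states that
$$Y(s)=\sup_b\ \mathbb E\Bigl[H\Bigl(B_1+\int_0^1b_t\,dt\Bigr)-\frac1{2s}\int_0^1|b_t|^2dt\Bigr].$$
Here $B$ is a standard Brownian motion, and $b$ runs over the progressively measurable processes with $\mathbb E\int_0^1|b_t|^2dt<\infty$.

The function $|b|^2/s$ is jointly convex in $(b,s)$, and $H$ is concave. The expression under the supremum is therefore jointly concave, and so $Y$ is concave. Hence
$$Y(1)\le Y(\tfrac12)+\tfrac12Y'(\tfrac12)=\frac d{ds}\bigl(sY(s)\bigr)\Big|_{s=1/2},$$
which is the assertion. ∎

**Lemma 5.** *For every finitely supported local prior $\omega$, there is a local prior $\omega'$ with $\Psi(\omega')\ge\Phi(\omega)/4$.*

**Proof.** Let $\omega$ have atoms $(u_j,r_j)$ with weights $w_j>0$, $j=1,\dots,m$. Represent the Gaussian variables $r_j\xi(u_j)$ as $y\cdot v_j$, where $y$ is standard normal in $\mathbb R^m$. Let $p_j(y)$ be the posterior weights, and put
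$$\nu_j=\mathbb Ep_j(y)>0,\qquad\kappa=\sum_j\nu_jr_j^2.$$
By the definition of $p_j$, the logarithm of the normalizing constant equals $y\cdot v_j-r_j^2-\log(p_j/w_j)$ for every $j$. Average this with the weights $p_j$, and use $\sum_j\nu_j\log(\nu_j/w_j)\ge0$. We obtain
$$\Phi(\omega)\le\mathbb E\sum_jp_j\Bigl(y\cdot v_j-\log\frac{p_j}{\nu_j}\Bigr)-\kappa.\tag{6}$$

We next construct $\omega'$ by solving a Schrödinger system; see [11] for the general theory. Consider the smooth function
$$\alpha\mapsto\mathbb E\log\sum_j\nu_je^{y\cdot v_j/2-\alpha_j}+\sum_j\nu_j\alpha_j,\qquad\alpha\in\mathbb R^m.$$
It is unchanged when a constant is added to all $\alpha_j$. When $\min_j\alpha_j=0$, it is at least $\log\min_j\nu_j+(\min_j\nu_j)\max_j\alpha_j$. Hence it has a minimizer $\alpha$. Define
$$\varphi(y)=2\log\sum_j\nu_je^{y\cdot v_j/2-\alpha_j},\qquad H_j(y)=y\cdot v_j-\varphi(y),\qquad p_j'(y)=\nu_je^{H_j(y)/2-\alpha_j}.$$
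Then $\sum_jp_j'=1$, and stationarity in $\alpha_j$ gives $\mathbb Ep_j'=\nu_j$. The function $\varphi$ is convex and Lipschitz, so every $H_j$ is concave and Lipschitz.

Let $\omega'$ have atoms $(u_j,r_j/2)$ with weights proportional to $\nu_je^{-\alpha_j+r_j^2/4}$. Its posterior weights are exactly $p_j'$. Therefore
$$4\Psi(\omega')=\mathbb E\sum_jp_j'\,y\cdot v_j-\kappa.\tag{7}$$

Both $p_j/\nu_j$ and $p_j'/\nu_j$ are probability densities with respect to the law of $y$, and the latter is proportional to $e^{H_j/2}$. The Gibbs inequality and Lemma 4 give
$$\mathbb E\Bigl[\frac{p_j}{\nu_j}\Bigl(H_j-\log\frac{p_j}{\nu_j}\Bigr)\Bigr]\le\log\mathbb Ee^{H_j}\le\mathbb E\Bigl[\frac{p_j'}{\nu_j}H_j\Bigr].$$
Multiply by $\nu_j$ and sum over $j$. The term $\mathbb E\varphi$ cancels, because $\sum_jp_j=\sum_jp_j'=1$. Thus the right side of (6) is at most the right side of (7). ∎

Taking the supremum over finitely supported $\omega$ proves $\Gamma_G\ge\Gamma_F/4$.

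### 5.2 Prediction by the prior of the largest marginal likelihood

**Theorem 4.** *Suppose that Assumption A holds.*

1. *If priors $\pi_n$ satisfy $\mathbb E[F_n(\pi_n)]-\inf_\pi\mathbb E[F_n(\pi)]\to0$, then*
$$\mathbb E[G_n(\pi_n)]=L_0+o(1/n),\qquad\mathbb E[C_n(\pi_n)]=L_0+o(1/n).$$
2. *If $\rho^*\le1$, then $\Gamma_F=\Gamma_G=0$. If $\rho^*>1$, then both constants are positive.*
3. *There is a sequence of priors which minimizes $\mathbb E[F_n]$ up to $o(1)$ and $\mathbb E[G_n]$ up to $o(1/n)$ if and only if $\rho^*\le1$.*

**Proof.** (1) We have $\Phi_n(\pi_n)\to\Gamma_F$. By (5), every subsequence has a further subsequence along which $\omega_n$ converges, with no mass at infinity, to a local prior $\omega$ with $\Phi(\omega)=\Gamma_F$.

Let $\omega^s$ be the image of $\omega$ under $r\mapsto sr$. It is again a local prior, so $\Phi(\omega^s)$ is largest at $s=1$. Differentiating, which is justified by Lemma 1, gives
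$$0=\frac d{ds}\Phi(\omega^s)\Big|_{s=1}=\mathbb E\langle r\xi(u)-2r^2\rangle=2\Psi(\omega).$$
By Lemma 2, $\Psi_n(\pi_n)\to0$. Rescaling $\pi_n$ by $\sqrt{n+1}$ instead of $\sqrt n$ gives the same limit $\omega$, so also $\Psi_{n+1}(\pi_n)\to0$. These are the two claims.

(2) For $u\in\mathcal U_0$,
$$\mathbb Ee^{r\xi(u)-r^2}=\exp\bigl\{r^2(c(u,u)/2-1)\bigr\}.$$
If $\rho^*\le1$, Jensen's inequality gives $\Phi(\omega)\le0$ for every $\omega$.

If $\rho^*>1$, choose $u$ with $c(u,u)=2\rho^*$. Put mass $1-\varepsilon$ at $(u,0)$ and mass $\varepsilon$ at $(u,1)$. The derivative of $\Phi$ at $\varepsilon=0$ is $e^{\rho^*-1}-1>0$, so $\Gamma_F>0$. In both cases, the inequalities of Theorem 3 transfer the conclusion to $\Gamma_G$.

(3) If $\rho^*\le1$, the point mass at $\theta_0$ has both properties. If $\rho^*>1$, part (1) shows that a sequence with the first property misses the minimum of $\mathbb E[G_n]$ by $\Gamma_G/n+o(1/n)$. ∎

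## 6 Regular and singular cases

### 6.1 Regular case

Suppose that $\theta_0$ is the unique minimizer of $L$, that it is an interior point of $\Theta$, and that $J=\nabla^2L(\theta_0)$ is positive definite. Let $I=\mathbb E[\nabla f(X,\theta_0)\nabla f(X,\theta_0)^T]$, and let $\rho_1,\dots,\rho_d$ be the eigenvalues of $IJ^{-1}$. Choose linear coordinates in which $J$ is the identity and $I=\mathrm{diag}(\rho_j)$.

**Theorem 5.** *In this case, under Assumption A,*
$$\Gamma_F=\frac12\sum_{\rho_j>1}(\rho_j-1-\log\rho_j),\qquad\Gamma_G=\frac18\sum_{\rho_j>1}\frac{(\rho_j-1)^2}{\rho_j}.$$
*These gains are attained asymptotically by the normal priors with mean $\theta_0$ and covariance $\mathrm{diag}(\tau_j)/n$, conditioned on $\Theta$, where respectively*
$$\tau_j=(\rho_j-1)_+\qquad\text{and}\qquad\tau_j=\frac{(\rho_j-1)_+}{\rho_j+1}.$$
*Moreover, $\Gamma_G\le\Gamma_F/2$.*

**Proof.** The tangent cone is parametrized by $h\in\mathbb R^d$, with $r^2=|h|^2/2$ and $r\xi(u)=z\cdot h$. Here $z$ is normal with mean zero and covariance $\mathrm{diag}(\rho_j)$. A local prior can thus be identified with a law of $h$.

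For the first choice of $\tau$, the normalizing constant is
$$Z^*(z)=\prod_{\rho_j>1}\rho_j^{-1/2}\exp\Bigl(\frac{\rho_j-1}{2\rho_j}z_j^2\Bigr),$$
and $\mathbb E\log Z^*$ is the stated value. For every $h$,
$$\mathbb E\bigl[e^{z\cdot h-|h|^2/2}/Z^*(z)\bigr]=\prod_{\rho_j\le1}e^{(\rho_j-1)h_j^2/2}\le1 .$$
Jensen's inequality shows that no other local prior has a larger $\Phi$.

For any local prior, let $m_j(z)$ and $V_j(z)$ be the posterior mean and variance of $h_j$. Since $V_j=\partial m_j/\partial z_j$, integration by parts gives $\mathbb E[z_jm_j]=\rho_j\mathbb E[V_j]$. We have
$$\Psi=\frac12\sum_j\mathbb E\bigl[z_jm_j-m_j^2-V_j\bigr].\tag{8}$$
If $\rho_j\le1$, the $j$-th expectation is $(\rho_j-1)\mathbb EV_j-\mathbb Em_j^2\le0$. If $\rho_j>1$, it is
$$\frac{(\rho_j-1)^2}{4\rho_j}-\mathbb E\Bigl(m_j-\frac{\rho_j-1}{2\rho_j}z_j\Bigr)^2 .$$
For the second choice of $\tau$ we have $m_j=\tau_jz_j/(1+\tau_j)$, and all these bounds are attained. Lemma 2 transfers both optima to the stated priors on $\Theta$.

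The last claim follows term by term from $\log\rho\le(\rho-\rho^{-1})/2$ for $\rho\ge1$. ∎

For exponential families, the optimality of these point-mass and normal priors for the free energy is the phenomenon described in [9, 10].

**Example 1.** Let the model be $N(\theta,1)$ with $|\theta|\le1$, and let the source be $N(0,\rho)$ with $\rho>1$. Table 1 lists the limiting gains of the priors $N(0,\tau/n)$.

| $\tau$ | gain of free energy | predictive gain |
|---|---|---|
| $0$ | $0$ | $0$ |
| $\rho-1$ | $\frac12(\rho-1-\log\rho)$ | $0$ |
| $\frac{\rho-1}{\rho+1}$ | $\frac{\rho-1}4-\frac12\log\frac{2\rho}{\rho+1}$ | $\frac{(\rho-1)^2}{8\rho}$ |

*Table 1: Gains of the point mass and of the two best priors.*

As $\rho\to\infty$, the ratio $\Gamma_G/\Gamma_F$ tends to $1/4$. Hence the lower constant in Theorem 3 is sharp.

### 6.2 Singular case

We first note a general bound. Let $\rho^*\ge1$, and put $W=\max_{u\in\mathcal U_0,\,r\ge0}(r\xi(u)-r^2)$. Then
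$$r\xi-r^2\le\Bigl(1-\frac1{\rho^*}\Bigr)W+\frac{r\xi-r^2}{\rho^*},\qquad\mathbb Ee^{(r\xi-r^2)/\rho^*}\le1.$$
By Jensen's inequality,
$$\Gamma_F\le(1-1/\rho^*)\,\mathbb E[W].\tag{9}$$

**Example 2.** Let the model be a normal distribution on $\mathbb R^N$ with identity covariance. Its mean is $te_j$, where $|t|\le1$ and $e_j$ is one of the $N$ coordinate vectors. We take $N$ disjoint intervals as $\Theta$. Let the source be normal with mean zero and covariance $\rho$ times the identity, where $\rho>1$.

Assumption A holds, and $\rho^*=\rho$. The tangent cone is the union of the coordinate axes, with $r^2=|h|^2/2$ and $r\xi=z\cdot h$. The variables $y_j=z_j/\sqrt\rho$ are independent and standard normal. By (9), as $N\to\infty$,
$$\Gamma_F\le\frac{\rho-1}2\,\mathbb E\max_jy_j^2=(\rho-1)(1+o(1))\log N .$$

Fix $0<\varepsilon<1$ and put $b=(1-\varepsilon)\sqrt{2\log N}$. Take the uniform local prior on the $N$ points $be_j/\sqrt\rho$. Its posterior weights $p_j$ are proportional to $e^{by_j}$, as in the random energy model [5].

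With probability tending to one, $\max_jy_j\le\sqrt{2\log N}$, and $N^{1-(1-\varepsilon)^2+o(1)}$ of the $y_j$ exceed $b$. On this event,
$$\max_jp_j\le N^{2(1-\varepsilon)-1-(1-\varepsilon)^2+o(1)}=N^{-\varepsilon^2+o(1)}.$$
Hence $\mathbb E\sum_jp_j^2\to0$. Formula (8) holds for every law of $h$, and $\sum_jV_j=(b^2/\rho)(1-\sum_jp_j^2)$. It follows that
$$\Psi=\frac{b^2}2\Bigl(1-\mathbb E\sum_jp_j^2-\frac1\rho\Bigr)=\Bigl(1-\frac1\rho\Bigr)(1-\varepsilon)^2(1+o(1))\log N .$$
Thus $\liminf_{N\to\infty}\Gamma_G/\Gamma_F\ge1/\rho$. Since $\rho$ may be arbitrarily close to one, the upper constant in Theorem 3 is sharp. This completes the proof of Theorem 3. ∎

## 7 Discussion

### 7.1 Meaning of the best prior

Like the optimal hyperparameter in [19], the best priors are defined by averages under the source. They depend on $q$ and $n$, and we have not given a procedure which finds them from data. Their role is to mark the limit of what any choice of a prior, made independently of the sample, can achieve.

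Under Assumption A, a fixed smooth prior has average generalization loss $L_0+\lambda/n+o(1/n)$, where $\lambda$ is the real log canonical threshold [17]. The best prior for the free energy removes the term $\lambda/n$ and stops there. The best prior for prediction goes on to $L_0-\Gamma_G/n$. When $\rho^*>1$, the conflict between the two measures therefore appears at order $1/n$, and it persists when every prior is available.

### 7.2 Which wrong models can be repaired

By Theorem 4, a gain is possible exactly when, in some tangent direction, the variance of the log density ratio exceeds twice its mean. The opposite condition $\rho^*\le1$ is the second order form of the central condition $\mathbb Ee^{-f}\le1$ of [21].

For instance, take the matrix factorization model of [19] on a compact parameter set satisfying Assumption A. Let the mean of the source belong to the model, and let its noise have variance $\rho$ instead of one. Then $\rho^*=\rho$ for every rank. If $\rho\le1$, no prior improves on the best parameter at the orders considered here. If $\rho>1$, both measures can be improved, but no sequence of priors is best for both.

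### 7.3 Scope of the assumptions

Theorem 1 needs neither analyticity nor relatively finite variance. Theorems 2–5 use both, through the standard form. If the optimal distribution is not unique, the free energy falls below $nL_0$ on the larger scale $\sqrt n$ [22], and our limit theorems do not apply.

We have also kept the source fixed. The functionals of [19] which average over a nondegenerate law of $q$ lead to a different optimization, which is not treated here.

## 8 Conclusion

We optimized the free energy and the generalization loss of a wrong model over all priors. For analytic models with relatively finite variance, the two best gains are determined by the tangent cone. When they are positive, their ratio lies between the sharp bounds $1/4$ and $1$. The largest average log marginal likelihood thus measures how much prediction can be improved, while the prior which attains it predicts, to order $1/n$, exactly as well as the best single parameter.
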